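\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Instance-Optimal Guarantees for\\ Sparse Random Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how much a sparse random embedding $\mathbb{R}^n\to\mathbb{R}^m$ distorts each individual vector. The analyses of Freksen et al., Jagadeesan, and Skorski et al.\ see the input only through its dispersion $\|x\|_\infty/\|x\|_2$. We give (a) an \emph{explicit} bound on every even moment of the error that is within an absolute constant of the truth for \emph{every} vector, dimension and sparsity, (b) two-sided \emph{closed formulas} for these moments and for the error at every sufficiently high confidence level, and (c) an algorithm that finds the $d$-th moment \emph{exactly} in $O(nd)+\e^{O(\sqrt d)}$ operations. The gain over the best possible dispersion-based bound can be of order $\sqrt{m/\log m}$. We deduce that the two standard constructions of sparse embeddings have equivalent error tails on every input. We also show that the moment bound of Skorski et al.\ fails as stated, so our bound both replaces and refines it.
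\end{abstract}

\section{Introduction}

\subsection{Background: Sparse Embeddings}
A suitable random matrix $A$ with $m=O(\epsilon^{-2}\log\frac1\delta)$ rows satisfies, for each fixed $x\in\mathbb{R}^n$,
\begin{align*}
\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\epsilon\|x\|_2^2\quad\text{with probability at least }1-\delta .
\end{align*}
This is the lemma of Johnson and Lindenstrauss~\cite{JL}. Kane and Nelson~\cite{KN} showed that $s=O(\epsilon^{-1}\log\frac1\delta)$ non-zero entries per column are enough. Applications often use far fewer, down to $s=1$ in feature hashing~\cite{W}, and the quality of the embedding then depends on $x$. This dependence has been studied through the \emph{dispersion} $\|x\|_\infty/\|x\|_2$. The worst-case tradeoff was found in~\cite{FKL} for $s=1$ and in~\cite{J} for general $s$. Skorski, Temperoni and Theobald~\cite{STT} proposed a version with explicit numbers, in the form of a bound on the even moments of the error.

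\subsection{Motivation: How Large Is the Error on a Given Vector?}
A bound in terms of dispersion has to cover the worst vector with that dispersion. Yet feature hashing treats a vector with one heavy coordinate very differently from a vector with two, as only the latter risks a collision between heavy coordinates. Better constants cannot remove this loss. The limited sense in which the known bounds are optimal was already noted in~\cite{STT}. We ask for a guarantee that is optimal for each vector separately and is still cheap to compute.

\subsection{Contributions}

\subsubsection{Explicit \& Instance-Optimal Moments}
Theorem~\ref{thm:main} bounds the $d$-th moment norm of the error by a quantity that has no unspecified constants and costs $O(nd+d^3)$ operations. It also proves a matching lower bound and a closed formula, with no restrictions on $x,n,m,s$ or the even integer $d$. Theorem~\ref{thm:exact} removes the remaining constant factor at a cost of $\e^{O(\sqrt d)}$ operations.

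\subsubsection{Optimal Confidence Bounds}
Moments can be dominated by events much rarer than $\delta$. Theorem~\ref{thm:tail} accounts for this and gives the error at confidence $1-\delta$ up to constant factors in the error and in $\delta$.

\subsubsection{Techniques of Further Interest}

\paragraph{Dependence between rows.}
Treating the rows of $A$ as independent is wasteful, because it lets a coordinate appear in more than $s$ rows. We show that only a constant is lost once a few heavy coordinates are handled separately.

\paragraph{Low moments of sparse chaos.}
For $d=O(\log(\e m/s))$, quadratic forms in the columns of $A$ with arbitrary non-negative weights behave as if all collisions were independent.

\subsection{Related Work}

\subsubsection{Theory of Sparse Random Embeddings}
The closest works are~\cite{FKL,J,STT}. From~\cite{J,STT} we take the plan of passing to independent rows and applying Lata{\l}a's estimate~\cite{L97}, and from~\cite{FKL,J} the use of the Paley--Zygmund inequality. The lower bounds of~\cite{FKL,J} are proved for vectors whose non-zero entries are equal. Later work includes explicit Bennett-type bounds that are uniform in $x$~\cite{S24} and sharp moment bounds for dense sign matrices~\cite{ST}. Sufficient conditions for embedding a given set appear in~\cite{BDN}. We know of no earlier estimate for these embeddings that is two-sided for every vector.

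\subsubsection{Estimation of Quadratic Chaos}
Two-sided estimates are known for independent variables with log-concave tails~\cite{L99} or regularly growing moments~\cite{M17,M26}. Their constants depend on this regularity, which degenerates as $s/m\to0$. Concentration inequalities for sparse chaos can be found in~\cite{Z,DHWZ}.

\subsubsection{Sums of Independent Variables}
Separating the largest coefficients of a sum is a classical device~\cite{H}; a related split is used for sparse embeddings in~\cite{HT}. The truncation in Theorem~\ref{thm:tail} is modelled on the treatment of independent sums in~\cite{HM}.

\section{Optimal Guarantees for Sparse Random Projections}

\subsection{Preliminaries \& Notation}
We write $\|z\|_q$ for the $\ell_q$ norm of a vector or array, random or not, and $\|Z\|_q=(\EE|Z|^q)^{1/q}$ for a real random variable. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Vectors are padded with zeros as needed. Let $z_1^*\ge z_2^*\ge\dots$ be the sorted absolute values of $z$, and put $z_{\le t}=(z^*_i)_{i\le t}$ and $z_{>t}=(z_i^*)_{i>t}$. The vector $z^{\times s}$ repeats each entry of $z$ exactly $s$ times.

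Throughout, $1\le s\le m$, $p=s/m$, $L=\log(\e/p)\ge1$, and $d$ is a positive even integer. Let $Y_i$ be independent symmetric variables in $\{-1,0,1\}$ with $\Pr[Y_i\ne0]=p$, and let $S(z)=\sum_iz_iY_i$.

\subsection{Construction of the Embeddings}
\begin{center}
\fbox{\parbox{0.94\linewidth}{
\begin{itemize}
\item[(1)] Draw $a_1,\dots,a_n$ independently and uniformly from the vectors in $\{-1,0,1\}^m$ with exactly $s$ non-zero entries.
\item[(2)] Let $A$ have columns $a_1/\sqrt s,\dots,a_n/\sqrt s$.
\end{itemize}}}
\end{center}

\begin{remark}[Block Construction]
Fix $s$ disjoint blocks of $M=\lfloor m/s\rfloor$ rows. A \emph{block column}~\cite{KN} has one non-zero entry in each block, with independent uniform positions and signs. When $s$ divides $m$, all statements of this section and their proofs also apply if the $a_i$ are block columns.
\end{remark}

With $X(x)=\sum_ix_ia_i$, the error $E(x)=\|Ax\|_2^2-\|x\|_2^2$ satisfies
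\begin{align*}
sE(x)=\|X(x)\|_2^2-s\|x\|_2^2=2\sum_{i<j}x_ix_j\ip{a_i}{a_j}.
\end{align*}
Its law does not depend on the order or the signs of the coordinates. We therefore assume $x_1\ge x_2\ge\dots\ge0$ and set
\begin{align*}
v=x_1=\|x\|_\infty,\qquad y=(x_2,x_3,\dots).
\end{align*}

\subsection{Key Techniques for the Analysis}
All proofs are in Appendix~\ref{app:proofs}.

\subsubsection{Sparse Linear Forms}
For real $t\ge2$, with $k$ an integer and $q$ real, define
\begin{gather*}
H_t(z)=\max_{1\le k\le t}p^{k/t}(z_1^*+\dots+z_k^*),\qquad
\Pi_t(z)=\max_{2\le q\le t}\frac tq\Big(\frac pt\Big)^{1/q}\|z\|_q,\\
\rho_t(z)=H_t(z)+\Pi_t(z_{>t}).
\end{gather*}
The first lemma is a consequence of~\cite{L97}, put in the form that we need.

\begin{lemma}\label{lem:linear}
For $t\ge2$ we have $\|S(z)\|_t\lesssim\Pi_t(z)$ and $\|S(z)\|_t\asymp\rho_t(z)$.
\end{lemma}

\subsubsection{Comparison with Independent Models}
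For weights $w=(w_{ij})_{i<j}$, let $W=\sum_{i<j}w_{ij}\ip{a_i}{a_j}$, and let $W^{\rm blk}$ be the same form in independent block columns. Part (i) below is the usual negative correlation argument.

\begin{lemma}\label{lem:compare}
(i) The mean of a polynomial with non-negative coefficients in the entries of the $a_i$ does not decrease when these entries are replaced by independent copies of $Y_1$.

(ii) If all $w_{ij}\ge0$, then $9\|W\|_d\ge\|W^{\rm blk}\|_d\ge\|S(w^{\times s})\|_d$.
\end{lemma}

\subsubsection{Quadratic Chaos Estimation}
Let $X'$ be an independent copy of $X$, and let $S_r,S_r'$ be independent copies of $S$. Put
\begin{align*}
D_d(z)=\|\ip{X(z)}{X'(z)}\|_d,\qquad G_d(z)=\Big\|\sum_{r=1}^mS_r(z)S_r'(z)\Big\|_d .
\end{align*}
Decoupling introduces diagonal terms that $E(x)$ does not have. Only the largest of them does any harm.

\begin{lemma}\label{lem:reduce}
The function $\sqrt{D_d}$ is subadditive, and $s\|E(z)\|_d\le4D_d(z)\le4G_d(z)$ for all $z$. Moreover,
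\begin{align*}
s\|E(x)\|_d\le2v\|S(y^{\times s})\|_d+4D_d(y)\lesssim s\|E(x)\|_d .
\end{align*}
\end{lemma}

For low moments we can treat weights that are not products. This is what makes truncation possible later.

\begin{lemma}\label{lem:low}
If $d\le5L$ and all $w_{ij}\ge0$, then $\|W\|_d\asymp\Pi_d(w^{\times s})$.
\end{lemma}

\subsection{Bounds Based on Error Moments}
Let $h=\max(2,d/s)$, and define
\begin{gather*}
R_d=\sup_{h\le t\le d}\frac dt\Big(\frac md\Big)^{1/t}\rho_t(y)^2,\qquad
P_d=\max_{2\le q\le h}\frac dq\Big(\frac{sp}d\Big)^{1/q}\|y_{>h}\|_q^2,\\
\widehat G_d=\min_{K\in\{0,\dots,d\}}\Big(\sqrt s\,\|y_{\le K}\|_1+\sqrt{G_d(y_{>K})}\Big)^2 .
\end{gather*}
The quantity $\widehat G_d$ treats $K$ heavy coordinates deterministically and uses independent rows for the others. The central step of the paper is that this loses only a constant.

\begin{lemma}\label{lem:split}
We have $D_d(y)\le\widehat G_d\lesssim R_d+P_d\lesssim D_d(y)$.
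\end{lemma}

\begin{theorem}[Error Moments]\label{thm:main}
For all $x$, all $1\le s\le m$ and all positive even $d$,
\begin{align}\label{eq:explicit}
\|E(x)\|_d\le s^{-1}U_d(x),\qquad U_d(x)\triangleq2v\|S(y^{\times s})\|_d+4\widehat G_d .
\end{align}
This bound is optimal for every $x$ up to an absolute constant:
\begin{align}\label{eq:formula}
s\|E(x)\|_d\asymp U_d(x)\asymp\Lambda_d(x)\triangleq v\,\rho_d(y^{\times s})+R_d+P_d .
\end{align}
\end{theorem}

The three terms of $\Lambda_d$ describe three ways in which a large error arises. The largest coordinate may collide with the others; a set of $d/t\le s$ rows may be overloaded; or many pairs of light coordinates may collide in separate rows.

We now pass to confidence bounds. Given $\delta$, let $d=2\lceil\frac12\log\frac1\delta\rceil$ and $J=\lceil\delta/(sp)\rceil$. Let $\tau$ be the $J$-th largest of the products $x_ix_j$, $i<j$, and put $w_{ij}=\min(x_ix_j,\tau)$. Define
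\begin{align*}
\epsilon_\delta(x)=\begin{cases}s^{-1}\Lambda_d(x)&\text{if }\delta\le s^2/m,\\ s^{-1}\Pi_d(w^{\times s})&\text{if }\delta>s^2/m.\end{cases}
\end{align*}

\begin{theorem}[Error Confidence]\label{thm:tail}
There are absolute constants $C\ge1$ and $\delta_0\in(0,1)$ such that, for all $x,m,s$ and $0<\delta\le\delta_0$,
\begin{align*}
\Pr\big[|E(x)|>C\epsilon_\delta(x)\big]\le2\delta,\qquad
\Pr\big[|E(x)|\ge\epsilon_\delta(x)/C\big]\ge\delta/C .
\end{align*}
\end{theorem}

\begin{corollary}[Equivalence of Constructions]\label{cor:block}
Let $s$ divide $m$, and let $E,E'$ be the errors of the uniform and block constructions, in either order. For an absolute constant $C'$, all $x$ and all $\epsilon>0$,
\begin{align*}
\Pr[|E(x)|>\epsilon]\le C'\Pr[|E'(x)|>\epsilon/C'] .
\end{align*}
\end{corollary}

\subsection{Discussion}

\begin{remark}[Comparison to State-of-the-Art]
By \eqref{eq:formula}, the bound \eqref{eq:explicit} is at most a constant times any valid moment bound, including those of~\cite{FKL,J}. Section~\ref{sec:bench} shows that it can be far smaller. We have not optimized the constants in \eqref{eq:formula} or in Theorem~\ref{thm:tail}. For numerical guarantees one should combine \eqref{eq:explicit} or Theorem~\ref{thm:exact} with Markov's inequality.
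\end{remark}

\begin{remark}[Lower Bounds for Blocks]
Jagadeesan~\cite[Section~1.1]{J} asked whether the impossibility part of her theorem extends to the block construction. Corollary~\ref{cor:block} transfers every lower bound on the failure probability, up to constant factors in $\epsilon$ and $\delta$.
\end{remark}

\begin{remark}[Multiple Data Points]
The moment $\EE E(x)^d$ is a symmetric polynomial in the $x_i^2$ with non-negative coefficients. One evaluation at a sorted vector $\bar x$ therefore covers all inputs with $x_i^*\le\bar x_i$ for every $i$.
\end{remark}

\section{Analytical Evaluation}
The comparisons in this section are proved; we report no experiments.

\subsection{Implementation}
The $j$-th cumulant of $S(z)$ is $\sum_iz_i^j$ times that of $Y_1$. The moments of $S_1(z)S_1'(z)$ are the squares of those of $S(z)$, and summing $m$ copies multiplies cumulants by $m$. Converting between $d$ moments and $d$ cumulants takes $O(d^2)$ steps. The $d+1$ largest coordinates and all required power sums take $O(nd+d^2)$ steps. Thus $U_d(x)$ costs $O(nd+d^3)$ arithmetic operations and root extractions. With more time the true value is available.

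\begin{theorem}[Exact Moments]\label{thm:exact}
For the uniform construction, $\EE E(x)^d$ can be computed exactly in $O(nd)+\e^{O(\sqrt d)}$ arithmetic operations, uniformly in $m$ and $s$.
\end{theorem}

For $d\asymp\log\frac1\delta$ the second term is $\delta^{-o(1)}$. Direct simulation needs on the order of $1/\delta$ samples to observe an event of probability $\delta$.

\subsection{Baseline: The Previous Explicit Bound}
Theorem~1 of~\cite{STT} (we refer to the arXiv version) asserts that $\|E(x)\|_d\le s^{-1}Q_{n,p,d}(v)$ for unit vectors, with an explicit function $Q$. Its proof takes the even moments of $S(x)$ to be Schur-concave in $(x_i^2)$. For unit $x$, however,
\begin{align*}
\EE S(x)^4=3p^2+(p-3p^2)\|x\|_4^4,
\end{align*}
which is strictly Schur-convex when $p<1/3$. The conclusion fails as well.

\begin{proposition}\label{prop:counter}
Let $k\ge4$, $s=1$, $m=k^3$ and $n=m+1$. Let $x$ have $k$ entries equal to $v=k^{-1/2}$ and all others zero. Then $\|E(x)\|_4^4\ge\frac{k-1}{1152}\,Q_{n,p,4}(v)^4$.
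\end{proposition}

\subsection{Synthetic Benchmark}\label{sec:bench}
\textbf{Setup.} Take $s=1$, $d\le m$, $v=1/\sqrt2$ and $n$ sufficiently large. Compare the unit vectors $x=(v,\alpha,\dots,\alpha)$ and $x'=(v,v,0,\dots,0)$, which have the same dispersion.

\medskip\noindent
\textbf{Results.} For $x$ we have $\rho_d(y)\asymp\sqrt{d/m}$, $P_d\asymp\sqrt{d/m}$ and $R_d\asymp(d/m)^{1-1/d}$. Hence $U_d(x)\asymp\sqrt{d/m}$. On the other hand, $|E(x')|$ is the indicator of an event of probability $1/m$, so $\|E(x')\|_d=m^{-1/d}$. For $d\asymp\log m$, every valid bound that depends only on $n,m,s,d,v$ thus exceeds ours at $x$ by a factor $\gtrsim\sqrt{m/\log m}$.

\section{Conclusions}
The even moments and the high quantiles of the error of a sparse embedding can be read off from the sorted coordinates of the input, up to absolute constants. The moments also admit a fast explicit bound of the right order, and they can be computed exactly in time subexponential in $d$. We leave open whether $\|E(x)\|_d$ can be approximated arbitrarily well in time polynomial in $n$ and $d$.

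\appendix
\section{Proofs}\label{app:proofs}
The standard facts (F1)--(F5) are stated in Appendix~\ref{app:facts}. We also use three elementary estimates. For $2\le q\le t$ and $\lambda\ge1$,
\begin{gather}
\frac tq\,p^{1/q}\lesssim p^{1/t}\Big(1+\frac tL\Big),\qquad
\frac tq\,(pt)^{1/q}\lesssim p^{1/t}\Big(1+\frac tL\Big)^2,\label{eq:elem}\\
\Pi_{\lambda t}(z)\le\lambda\max\big(\Pi_t(z),\|z\|_\infty\big).\label{eq:growth}
\end{gather}
For \eqref{eq:elem}, put $u=t/q-1$, so that $1/q=1/t+u/t$ and $0\le u/t\le1/2$. Then $p^{u/t}\le2\e^{-uL/t}$. Since $L\le\e^{L/2}$, also
\begin{align*}
t^{1/q}=t^{1/t}(t/L)^{u/t}L^{u/t}\le2(1+t/L)\,\e^{uL/(2t)} .
\end{align*}
Both claims now follow from $(1+u)\e^{-cu}\le1+1/c$ for $c>0$. For \eqref{eq:growth}, the terms of $\Pi_{\lambda t}$ with $q\le t$ are at most $\lambda\Pi_t(z)$. For $q\ge t$, use $\lambda t/q\le\lambda$ and $(p/t)\|z\|_q^q\le\Pi_t(z)^t\|z\|_\infty^{q-t}$.

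\subsection{Proof of Theorem~\ref{thm:main}}
Lemma~\ref{lem:reduce} and the inequality $D_d(y)\le\widehat G_d$ give \eqref{eq:explicit}. Lemma~\ref{lem:split} gives $\widehat G_d\asymp D_d(y)\asymp R_d+P_d$, and Lemma~\ref{lem:linear} gives $\|S(y^{\times s})\|_d\asymp\rho_d(y^{\times s})$. Substituting these into the two-sided estimate of Lemma~\ref{lem:reduce} yields \eqref{eq:formula}. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}
Assume $z=z^*\in\mathbb{R}^N$. Let $I_1,\dots,I_N$ be independent uniform indices, independent of the $Y_j$. Since $\|z_{I_1}Y_1\|_q=(p/N)^{1/q}\|z\|_q$, (F1) gives $\|\sum_jz_{I_j}Y_j\|_t\lesssim\Pi_t(z)$. By (F2), keeping only the first occurrence of each index does not increase this norm. What remains has the law of $\sum_i\xi_iz_iY_i$, where $\xi_i$ indicates that $i$ was drawn. The $\xi_i$ have a common mean of at least $1/2$, so Jensen's inequality gives $\|S(z)\|_t\lesssim\Pi_t(z)$.

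Apply this bound to $z_{>t}$. For the other coordinates, summing over the set of non-zero $Y_i$ gives
\begin{align*}
\EE|S(z_{\le t})|^t\le\sum_{T\subseteq\{1,\dots,\lfloor t\rfloor\}}p^{|T|}\Big(\sum_{i\in T}z_i\Big)^t\le2^tH_t(z)^t .
\end{align*}
Hence $\|S(z)\|_t\lesssim\rho_t(z)$.

Conversely, $Y_1=\dots=Y_k=1$ with probability $(p/2)^k$. Together with (F2), this gives $\|S(z)\|_t\ge H_t(z)/2$. Next let $k=\lfloor t\rfloor$ and $u=(z_k,z_{2k},\dots)$, so that $k\|u\|_q^q\ge\|z_{>t}\|_q^q$. Each of the $k$ subsequences $(z_j,z_{j+k},\dots)$, $1\le j\le k$, dominates $u$ entrywise. By (F2), $\|S(z)\|_t$ is at least the norm of a sum of $k$ independent copies of $S(u)$. As $t/k\le2$, (F1) and (F3) give, for all $q\in[2,t]$,
\begin{align*}
\|S(z)\|_t\gtrsim\frac tq\Big(\frac kt\Big)^{1/q}p^{1/q}\|u\|_q\ge\frac tq\Big(\frac pt\Big)^{1/q}\|z_{>t}\|_q .
\end{align*}
Thus $\|S(z)\|_t\gtrsim\rho_t(z)$. \qed

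\subsection{Proof of Lemma~\ref{lem:compare}}
(i) A monomial with an odd exponent has mean zero in both models. For the other monomials, use the independence of the columns and the fact that a column is non-zero in $c$ prescribed rows with probability at most $p^c$.

(ii) We couple a uniform column $a$ with a block column $b$. In each block that meets the support of $a$, let $b$ copy one uniformly chosen non-zero entry of $a$. In each other block, give $b$ a fresh uniform position and sign. The joint law is invariant under signed permutations within blocks, and these act transitively on block columns. So $b$ has the correct law, and it is independent of the event that $a$ meets a given block. Since $sM\ge m/2$, that event has probability
\begin{align*}
\kappa\ge1-(1-M/m)^s\ge1-\e^{-1/2}>1/3 .
\end{align*}
Given $b$, the entries of $a$ outside the support of $b$ are symmetric. It follows that $\EE[a\mid b]=\kappa b$. Coupling the columns independently, we get $\EE[W\mid b_1,\dots,b_n]=\kappa^2W^{\rm blk}$, and Jensen's inequality proves the first claim.

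For the second, write $\ip{b_i}{b_j}=\sum_{\beta=1}^s\chi_{\beta ij}$, where $\chi_{\beta ij}\in\{-1,0,1\}$ is the contribution of block $\beta$. Every monomial in the $\chi$'s has non-negative mean, as one sees by averaging over the signs first. Suppose that it involves $k$ distinct variables, all with even exponents. Its mean is then the probability of $k$ equalities between independent uniform positions, which is at least $M^{-k}\ge p^k$. The corresponding monomial of $S(w^{\times s})^d$ has mean $p^k$, and all other monomials of $S(w^{\times s})^d$ have mean zero. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}
We have $\EE\ip{X(z)}{X'(u)}^d=\ip{\EE X(z)^{\otimes d}}{\EE X(u)^{\otimes d}}$. The Cauchy--Schwarz inequality therefore gives $\|\ip{X(z)}{X'(u)}\|_d\le\sqrt{D_d(z)D_d(u)}$. Subadditivity follows by expanding $\ip{X(z+u)}{X'(z+u)}$. Lemma~\ref{lem:compare}(i) gives $D_d\le G_d$.

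We recall the standard decoupling argument~\cite{V}. For any real array $(c_{ij})$,
\begin{align}\label{eq:decouple}
\Big\|\sum_{i\ne j}c_{ij}\ip{a_i}{a_j}\Big\|_d\le4\Big\|\sum_{i,j}c_{ij}\ip{a_i}{a'_j}\Big\|_d .
\end{align}
Indeed, the left sum is $4$ times the average, over all index sets $I$, of its part with $i\in I$ and $j\notin I$. In that part $a_j$ may be replaced by $a_j'$ without changing the law, which turns it into a conditional expectation of the right sum. In particular, $s\|E(z)\|_d\le4D_d(z)$.

Now $sE(x)=2v\ip{a_1}{\sum_{j\ge2}x_ja_j}+sE(0,x_2,x_3,\dots)$. Given $a_1$, the inner product is a linear form whose coefficients are $y^{\times s}$ up to signs, and signs do not affect its law. By Lemma~\ref{lem:compare}(i), its norm is at most $\|S(y^{\times s})\|_d$. This proves the upper bound.

For the lower bound, Lemma~\ref{lem:compare}(ii) with $w_{ij}=x_ix_j$, followed by (F2), gives $s\|E(x)\|_d\gtrsim v\|S(y^{\times s})\|_d$. Split $x=x^{\rm o}+x^{\rm e}$ into odd and even positions. Then
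\begin{align*}
sE(x^{\rm o}+x^{\rm e})-sE(x^{\rm o}-x^{\rm e})=4\ip{X(x^{\rm o})}{X(x^{\rm e})} .
\end{align*}
The two errors on the left have the same law, and the two vectors on the right are independent. Entrywise, $(x_1,x_3,\dots)\ge(x_2,x_4,\dots)\ge(x_3,x_5,\dots)$. By (F2), the first of these inequalities gives $D_d(x^{\rm e})\le s\|E(x)\|_d/2$. The second, with subadditivity, gives $D_d(y)\le4D_d(x^{\rm e})$. \qed

\medskip
For later use, note that (F1) implies
\begin{align}\label{eq:G}
G_d(z)\lesssim\sup_{2\le t\le d}\frac dt\Big(\frac md\Big)^{1/t}\|S(z)\|_t^2 .
\end{align}

\subsection{Proof of Lemma~\ref{lem:low}}
As $d\le5L$, \eqref{eq:elem} gives
\begin{align}\label{eq:small}
(t/q)\,p^{1/q}\lesssim p^{1/t}\qquad(2\le q\le t\le d).
\end{align}
Thus $\Pi_d(z)\le\Pi_d(z_{>d})+\max_q(d/q)p^{1/q}z_1^*\lesssim\rho_d(z)$ for every $z$. The lower bound now follows from Lemmas~\ref{lem:compare}(ii) and~\ref{lem:linear}. The upper bound takes two steps.

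\paragraph{Step 1: norms of one embedded vector.}
Let $n_0=\lceil p^{-3/4}\rceil$. We claim that for $2\le q\le d$,
\begin{align}
\big\|\,\|X(z)\|_2\big\|_d&\lesssim\sqrt s\,\|z\|_2,\label{eq:a}\\
\big\|\,\|X(z_{\le n_0})\|_q\big\|_d&\lesssim s^{1/q}\|z\|_q,\label{eq:b}\\
\big\|\,\|X(z_{>n_0})\|_q\big\|_d&\lesssim m^{1/q}d\,p^{3/8}\|z\|_2 .\label{eq:c}
\end{align}
Assume $z=z^*$ and $\|z\|_2=1$. By \eqref{eq:small}, $\|S(z)\|_t\lesssim\Pi_t(z)\lesssim p^{1/t}$ for $t\le d$. Lemma~\ref{lem:reduce}, \eqref{eq:G} and \eqref{eq:small} then give $s\|E(z)\|_d\lesssim\sup_t(d/t)(sp)^{1/t}\lesssim\sqrt s$. As $\|X(z)\|_2^2=s+sE(z)$, this proves \eqref{eq:a}.

Let $\ell_r$ count the columns among the first $n_0$ that are non-zero in row $r$. Then
\begin{align*}
\|X(z_{\le n_0})\|_q^q\le\sum_{i\le n_0}z_i^q\sum_{r\in\operatorname{supp}a_i}\ell_r^q .
\end{align*}
Given $a_i$, each $\ell_r$ in the inner sum has the law of $1+B$, where $B\sim\mathrm{Binom}(n_0-1,p)$. Since $\EE\e^{LB/4}\le\exp(p^{1/4}\e^{L/4})<4$, we have $\|B\|_d\lesssim d/L\le5$. By Minkowski's inequality, the inner sum has $(d/q)$-th norm at most $s\|1+B\|_d^q$. Summing over $i$ proves \eqref{eq:b}.

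Each coordinate of $X(z_{>n_0})$ has the law of $S(z_{>n_0})$. By Minkowski's inequality again, the left side of \eqref{eq:c} is at most $m^{1/q}\|S(z_{>n_0})\|_d$. Interpolating between $\ell_2$ and $\ell_\infty$ gives $\Pi_d(z_{>n_0})\le d\max(\sqrt p,n_0^{-1/2})\le d\,p^{3/8}$. This proves \eqref{eq:c}.

\paragraph{Step 2: conditioning.}
Extend $w$ symmetrically, and let $\nu_j^2=\sum_{i\ne j}w_{ij}^2$. Relabel the indices so that $\nu_1\ge\nu_2\ge\dots$; norms of $w$ still refer to unordered pairs. Put $w^j=(w_{ij})_{i<j}$ and $V_j=X(w^j)$, and let $V$ be the array of all entries of all $V_j$. Apply \eqref{eq:decouple}, and then Lemmas~\ref{lem:compare}(i) and~\ref{lem:linear} conditionally on $V$:
\begin{align*}
\|W\|_d\le4\Big\|\sum_j\ip{V_j}{a_j'}\Big\|_d\lesssim\|\Pi_d(V)\|_d .
\end{align*}
Since $(p/d)^{1/q}\|V\|_q$ is log-convex in $1/q$, restricting $q$ to even integers changes $\Pi_d(V)$ by a factor of at most $2$. Moving the maximum over these $d/2$ values outside the $d$-th norm costs $(d/2)^{1/d}\le2$. By Minkowski's inequality,
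\begin{align}\label{eq:W}
\|W\|_d\lesssim\max_{q\in\{2,4,\dots,d\}}\frac dq\Big(\frac pd\Big)^{1/q}\Big(\sum_j\big\|\,\|V_j\|_q\big\|_d^q\Big)^{1/q}.
\end{align}
For $q=2$, \eqref{eq:a} bounds the last factor by a constant times $\sqrt s\|w\|_2$. For $q\ge4$ we use \eqref{eq:b} and \eqref{eq:c}. The latter is needed only for $j>n_0$, because $w^j$ has $j-1$ entries. From $\sum_j\nu_j^2=2\|w\|_2^2$ and the ordering,
\begin{align*}
\Big(\sum_{j>n_0}\|w^j\|_2^q\Big)^{1/q}\le\Big(\sum_{j>n_0}\nu_j^4\Big)^{1/4}\le\sqrt2\,p^{3/16}\|w\|_2 .
\end{align*}
So the last factor in \eqref{eq:W} is $\lesssim s^{1/q}\|w\|_q+m^{1/q}d\,p^{9/16}\|w\|_2$, and
\begin{align*}
\|W\|_d\lesssim\Pi_d(w^{\times s})+d^2p^{1/16}\sqrt{sp}\,\|w\|_2 .
\end{align*}
Finally, $d^2p^{1/16}\le25L^2p^{1/16}\lesssim1$, and the term $q=2$ shows that $\sqrt{sp}\,\|w\|_2\lesssim\Pi_d(w^{\times s})$. \qed

\subsection{Proof of Lemma~\ref{lem:split}}
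The first inequality follows from Lemma~\ref{lem:reduce} and the deterministic bound $|\ip{X(z)}{X'(z)}|\le s\|z\|_1^2$.

\paragraph{The bound $\widehat G_d\lesssim R_d+P_d$.}
If $h=2$, take $K=0$ and use \eqref{eq:G} and Lemma~\ref{lem:linear}. Otherwise $h=d/s>2$. Since $m/d=1/(ph)$, the term $t=h$ of $R_d$ gives
\begin{align}\label{eq:Rlow}
R_d\ge s(ph)^{-1/h}\rho_h(y)^2\ge\tfrac12\,s\,p^{-1/h}H_h(y)^2 .
\end{align}
Take $K=\lfloor h/(2L)\rfloor$. Then $K+1\le h$, $p^{K/h}\ge\e^{-1/2}$ and $3(K+1)\ge1+h/L$. The definition of $H_h$ therefore yields
\begin{align}\label{eq:head}
\|y_{\le K}\|_1\lesssim H_h(y),\qquad p^{1/h}(1+h/L)\,y_{K+1}\lesssim H_h(y).
\end{align}
In particular, $s\|y_{\le K}\|_1^2\lesssim R_d$.

It remains to bound \eqref{eq:G} for $z=y_{>K}$. By (F2) and Lemma~\ref{lem:linear}, the terms with $t\ge h$ are $\lesssim R_d$. For $t\le h$ we use $\|S(z)\|_t\lesssim\Pi_t(z)$, which leaves the quantities
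\begin{align*}
F(q,t)=\frac dt\Big(\frac md\Big)^{1/t}\Big[\frac tq\Big(\frac pt\Big)^{1/q}\|z\|_q\Big]^2,\qquad2\le q\le t\le h .
\end{align*}
For fixed $q$ this is proportional to $t^{1-2/q}(m/d)^{1/t}$, which is log-convex in $1/t$. It thus suffices to treat the endpoints $t=h$ and $t=q$. In both cases we use $\|z\|_q\le\|y_{>h}\|_q+h^{1/q}y_{K+1}$.

At $t=h$, the bracket is at most $\Pi_h(y_{>h})+(h/q)p^{1/q}y_{K+1}$. By \eqref{eq:elem} and \eqref{eq:head} this is $\lesssim\rho_h(y)$, so $F(q,h)\lesssim R_d$. At $t=q$, we use $mp^2=sp$ and then \eqref{eq:elem}, \eqref{eq:head} and \eqref{eq:Rlow}:
\begin{align*}
F(q,q)&\le\frac dq\Big(\frac{sp}d\Big)^{1/q}\|z\|_q^2\le2P_d+2s\,\frac hq(ph)^{1/q}y_{K+1}^2\\
&\lesssim P_d+s\,p^{-1/h}H_h(y)^2\lesssim P_d+R_d .
\end{align*}

\paragraph{The bound $R_d\lesssim D_d(y)$.}
View $\ip{X(y)}{X'(y)}$ as a form $W$ in the columns $a_i,a_j'$, with weights $u=(y_iy_j)_{i,j}$. Its block version is a sum of $s$ independent copies of a symmetric variable $Z$, the contribution of one block. In turn, $Z$ is a sum over $M$ rows whose joint law is invariant under sign changes. Each row contributes a product of two independent copies of $S(y)$, with $1/M\ge p$ in place of $p$. Lowering this parameter to $p$ deletes summands at random, which by (F2) does not increase norms. Hence (F3) gives $\|Z\|_t\ge M^{1/t}\|S(y)\|_t^2$. By Lemma~\ref{lem:compare}(ii), (F1) and $sM\ge m/2$,
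\begin{align*}
D_d(y)\gtrsim\sup_{h\le t\le d}\frac dt\Big(\frac{sM}d\Big)^{1/t}\|S(y)\|_t^2\gtrsim R_d .
\end{align*}

\paragraph{The bound $P_d\lesssim D_d(y)$.}
Lemmas~\ref{lem:compare}(ii) and~\ref{lem:linear} also give $D_d(y)\gtrsim\Pi_d((u^{\times s})_{>d})$. The vector $u^{\times s}$ has $s\lfloor h\rfloor^2\ge sh\ge d$ entries with $i,j\le h$, and each is at least as large as any entry with $i,j>h$. Therefore $\|(u^{\times s})_{>d}\|_q\ge s^{1/q}\|y_{>h}\|_q^2$, which gives $D_d(y)\gtrsim P_d$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}
We may assume $y\ne0$, since otherwise $E(x)=0$ and $\epsilon_\delta(x)=0$.

\paragraph{Growth of moments.}
We first show that, for even $k\ge2$,
\begin{align}\label{eq:double}
\|E(x)\|_{2k}\lesssim p^{-2/k}\|E(x)\|_k .
\end{align}
Replacing the number $j$ of summands by $\lceil j/2\rceil$ shows that $H_{2k}(z)\le2p^{-1/k}H_k(z)$. Together with \eqref{eq:growth} and $\|z\|_\infty\le p^{-1/k}H_k(z)$, this gives $\rho_{2k}(z)\lesssim p^{-1/k}\rho_k(z)$. That handles the first term of $\Lambda_{2k}$.

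Let $h=\max(2,k/s)$. The terms of $P_{2k}$ with $q\le h$ are at most $2P_k$. Since $p^{1/q}\|y\|_q\le\|S(y)\|_q$ by (F3), the other terms of $P_{2k}$ and all terms of $R_{2k}$ are
\begin{align*}
\lesssim\sup_{h\le t\le2k}\frac kt\Big(\frac mk\Big)^{1/t}\|S(y)\|_t^2\lesssim R_k+m^{1/k}\rho_{2k}(y)^2\lesssim p^{-2/k}R_k .
\end{align*}
Theorem~\ref{thm:main} now gives \eqref{eq:double}.

Let $C_0$ be a large absolute constant, exceeding those in \eqref{eq:double} and in \eqref{eq:Wdouble} below. Fix $\theta\in(0,1/4]$ with $C_0^{4\theta}\le\e^{1/5}$. For small $\delta_0$ there is an even $k\in[\theta d,2\theta d]$, and it satisfies $2k\le d$ and $C_0^{-2k}\ge\e^{-d/5}\gtrsim\delta^{1/5}$.

\paragraph{Case $\delta\le p^5$.}
Here $\delta\le sp$, so $\epsilon_\delta(x)\asymp\|E(x)\|_d$. Markov's inequality gives $\Pr[|E(x)|>\e\|E(x)\|_d]\le\delta$. By (F4) and \eqref{eq:double},
\begin{align*}
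\Pr\big[|E(x)|\ge\tfrac12\|E(x)\|_k\big]\ge\tfrac12C_0^{-2k}p^4\gtrsim\delta .
\end{align*}
Moreover $p^{-2/k}\le\e^{1/\theta}$. Applying \eqref{eq:double} $\lceil\log_2(1/\theta)\rceil$ times thus gives $\|E(x)\|_d\lesssim\|E(x)\|_k$, which completes this case.

\paragraph{Case $\delta>p^5$.}
Here $d\le5L$, so Lemma~\ref{lem:low} applies to the form $W$ with the truncated weights $w$. Abbreviate $\Pi_t=\Pi_t(w^{\times s})$. If $\delta\le sp$, then $J=1$ and $sE(x)=2W$, so $\Lambda_d(x)\asymp\Pi_d$. Hence $s\epsilon_\delta(x)\asymp\Pi_d$ under either branch of the definition.

The supports of two given columns intersect with a probability $\pi$ that satisfies
\begin{align*}
\tfrac12\min(1,sp)\le1-(1-p)^s\le\pi\le sp .
\end{align*}
At most $J-1$ weights were changed by the truncation, so $\Pr[sE(x)\ne2W]\le(J-1)sp\le\delta$. Markov's inequality for $W$ now gives the upper bound.

The lower bound is trivial if $\tau=0$, so let $\tau>0$. By \eqref{eq:growth}, $\theta\,\Pi_d\le\max(\Pi_k,\tau)$. Suppose first that $\Pi_k\ge\tau$. Then $\Pi_{2k}\le2\Pi_k$ by \eqref{eq:growth}, and Lemma~\ref{lem:low} gives
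\begin{align}\label{eq:Wdouble}
\|W\|_{2k}\lesssim\|W\|_k
\end{align}
with a constant that does not depend on $\theta$. By (F4), $2|W|\ge\|W\|_k$ with probability at least $\frac12\e^{-d/5}$, which is at least $2\delta$ when $\delta_0$ is small. So $s|E(x)|\ge\|W\|_k\gtrsim\Pi_d$ with probability at least $\delta$.

Suppose now that $\Pi_k<\tau$. Consider the $J$ pairs with the largest products, and for each pair the event that its two supports intersect. These events are pairwise independent, because the probability of meeting a given column does not depend on the value of that column. The expected number that occur is $\mu=J\pi\ge\delta/2$. By the second moment method, at least one occurs with probability at least $\mu/(1+\mu)\ge\delta/3$. Given such supports, $sE(x)$ is a multilinear quadratic form in independent signs with second moment at least $4\tau^2$. By (F4) and (F5), $s|E(x)|\ge\tau\ge\theta\,\Pi_d$ with conditional probability at least $1/162$. \qed

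\subsection{Proof of Corollary~\ref{cor:block}}
Let $\alpha=\Pr[|E(x)|>\epsilon]>0$ and $\delta=\delta_0\alpha/3$. As $\alpha>2\delta$, Theorem~\ref{thm:tail} for $E$ forces $\epsilon<C\epsilon_\delta(x)$. The same theorem for $E'$ then gives $\Pr[|E'(x)|>\epsilon/C^2]\ge\delta/C$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
By the binomial theorem, it suffices to compute $\EE\|X(x)\|_2^{2k}$ for $k\le d$. Let $g\in\mathbb{R}^m$ be a standard Gaussian vector independent of $A$. Give $\Gamma_k=\sum_rg_r^{2k}$ the weight $k$. We compute with formal polynomials in $\Gamma_1,\dots,\Gamma_d$, discarding all terms of weight above $d$. Their monomials correspond to partitions of integers up to $d$, of which there are $\e^{O(\sqrt d)}$. Products, formal logarithms and formal exponentials thus cost $\e^{O(\sqrt d)}$ operations.

Put $f_r=\cosh g_r-1$, and let $e_c$ be the elementary symmetric polynomials. Averaging over the signs and then the support of one column gives
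\begin{align*}
\Psi(g)\triangleq\EE_{a_1}\e^{\ip{g}{a_1}}=\sum_{c=0}^s\frac{s(s-1)\cdots(s-c+1)}{m(m-1)\cdots(m-c+1)}\,e_c(f_1,\dots,f_m).
\end{align*}
Only $c\le d$ matters. Each power sum $\sum_rf_r^j$ is a linear combination of the $\Gamma_k$, with the Taylor coefficients of $(\cosh u-1)^j$. Newton's identities therefore express $\Psi$ through the $\Gamma_k$. Write $\log\Psi=\sum_k\psi_k$, where $\psi_k$ has weight $k$. Since the columns are independent,
\begin{align*}
\EE_A\e^{\ip{g}{X(x)}}=\prod_i\Psi(x_ig)=\exp\Big(\sum_k\|x\|_{2k}^{2k}\,\psi_k\Big).
\end{align*}
The numbers $\|x\|_{2k}^{2k}$ cost $O(nd)$ operations. The part of weight $k$ in this identity is $\EE_A\ip{g}{X(x)}^{2k}/(2k)!$, and its mean over $g$ is $\EE\|X(x)\|_2^{2k}/(2^kk!)$.

It remains to find the Gaussian means of the monomials $\Gamma^\mu=\prod_k\Gamma_k^{\mu_k}$. Put $|\mu|=\sum_kk\mu_k$ and $\mu!=\prod_k\mu_k!$. As the $g_r$ are independent, expanding $\EE\exp(\sum_k\omega_k\Gamma_k)$ as a formal series in $\omega$ gives
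\begin{align*}
\sum_\mu\frac{\omega^\mu}{\mu!}\,\EE\Gamma^\mu=\Big(\sum_\mu\frac{\omega^\mu}{\mu!}\,(2|\mu|-1)!!\Big)^m,
\end{align*}
where $(-1)!!=1$. The $m$-th power takes one formal logarithm and one formal exponential. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}
All terms in the expansion of $\EE E(x)^4$ are non-negative. Those that involve a single pair of coordinates give $\EE E(x)^4\ge\binom k2(2/k)^4/m=8(k-1)k^{-6}$.

In~\cite{STT}, $Q=Q_{n,p,4}(v)$ is defined by $1+6(T_2/Q)^2+(T_4/Q)^4=\e^{2/m}$. Here $T_j=4\|S(u)\|_j^2$, where $u\in\mathbb{R}^n$ is the non-negative unit vector with first entry $v$ and all other entries equal. Thus $T_2=4k^{-3}$, and
\begin{align*}
T_4^2\le16\Big(3p^2+pv^4+\frac p{n-1}\Big)=16(k^{-5}+4k^{-6})\le32k^{-5}.
\end{align*}
One of $6(T_2/Q)^2$ and $(T_4/Q)^4$ is at least $1/m$. Hence $Q^4\le\max(36m^2T_2^4,\,mT_4^4)=9216\,k^{-6}$, and the claim follows. \qed

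\section{Other Results}\label{app:facts}
We use the following known facts.
\begin{description}
\item[(F1)] \emph{Lata{\l}a's estimate}~\cite[Corollary~2]{L97}. For i.i.d.\ symmetric $Z_1,\dots,Z_N$ and real $t\ge2$,
\begin{align*}
\Big\|\sum_{i=1}^NZ_i\Big\|_t\asymp\sup\Big\{\frac tq\Big(\frac Nt\Big)^{1/q}\|Z_1\|_q:\ \max(2,t/N)\le q\le t\Big\}.
\end{align*}
\item[(F2)] \emph{Contraction.} If the $Z_i$ are independent symmetric random vectors, $\phi$ is convex and $|z_i|\le|u_i|$, then $\EE\phi(\sum_iz_iZ_i)\le\EE\phi(\sum_iu_iZ_i)$.
\item[(F3)] If the joint law of real variables $Z_i$ is invariant under changes of individual signs and $q\ge2$, then $\EE|\sum_iZ_i|^q\ge\EE(\sum_iZ_i^2)^{q/2}\ge\sum_i\EE|Z_i|^q$.
\item[(F4)] \emph{Paley--Zygmund.} For $k\ge2$ and bounded $Z$ that is not almost surely zero, $\Pr[|Z|\ge\|Z\|_k/2]\ge\frac12(\|Z\|_k/\|Z\|_{2k})^{2k}$.
\item[(F5)] \emph{Bonami's lemma}~\cite[Chapter~9]{OD}. A polynomial $Z$ of degree two in independent uniform signs satisfies $\|Z\|_4\le3\|Z\|_2$.
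\end{description}

\end{document}
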